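# A Sparsity Ratio Comparison of $l_0$ and Polynomial-Time Regression on Exact Cover Designs

Claude

*Autonomous unpublished manuscript*

## Abstract

Exact cover by 3-sets is the standard source of NP-hard regression problems. Johnson, Lin, Ungar, Foster and Stine use it as a benchmark, on which stepwise regression finds much sparser fits than the Lasso. When such a design has $n$ rows and an exact cover, the best fit uses $n/3$ features and Gaussian elimination uses at most $n$. We show that, unless P = NP, no polynomial-time method can guarantee $(1-\varepsilon)n$ features for any fixed $\varepsilon>0$, even if a small constant mean squared error is tolerated. More generally, with $k\ge3$ ones per column and at most $d\ge3$ per row, the trivial sparsity ratio $\min(k,d)$ is optimal.

Unless NP = RP, the same factor separates, in the worst case and at a polynomially large signal, the predictive risk of $l_0$ regression from that of any polynomial-time selection followed by least squares. We also construct 3-set designs on which the Lasso selects exactly $n/3$ features, while stepwise regression with ties broken by column order ends with $n-O(n^{2/3})$.

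## 1 Introduction

Given an $n\times p$ design $X$ and a response $y$, $l_0$ regression and the Lasso (Tibshirani, 1996) minimize, respectively,

$$\|y-X\beta\|^2+\lambda_0\|\beta\|_0\qquad\text{and}\qquad \|y-X\beta\|^2+\lambda_1\|\beta\|_1. \tag{1}$$

The first problem is NP-hard and the second is convex. Johnson et al. (2015) compare the two through risk ratios, and argue that a greedy attack on the first is often preferable to an exact solution of the second.

Their computational evidence comes from the instances of Natarajan (1995). Each column of $X$ is the indicator of three rows, the response is the all-ones vector $\mathbf 1$, and the task is

$$\min\|\beta\|_0\quad\text{subject to}\quad\|\mathbf 1-X\beta\|<1/4. \tag{2}$$

If some columns partition the rows, the optimum is $n/3$. On their random instances, stepwise regression uses about $0.37n$ to $0.41n$ features and the Lasso about $0.82n$ to $0.94n$. Stepwise regression wins in every experiment that they report.

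We ask how much of this advantage can be guaranteed, by stepwise regression or by any other efficient method. To first order, none of it can. For 3-sets our results are as follows.

- Unless P = NP, no polynomial-time method always fits $\mathbf 1$ with $(1-\varepsilon)n$ features when $n/3$ suffice. The best attainable ratio is 3, which Gaussian elimination already achieves (Theorem 1).
- Unless NP = RP, every polynomial-time selection rule followed by least squares has nearly three times the risk of $l_0$ regression, on some designs with a strong signal (Theorem 2).
- With no complexity assumption, the ranking in the experiments can be reversed by the full factor $3-o(1)$, for a suitable design and column order (Theorem 3).

For unrestricted matrices, sparse regression is known to be hard to approximate within large factors (Arora et al., 1997; Amaldi and Kann, 1998; Foster et al., 2015). Other lower bounds are stated in terms of restricted eigenvalues (Zhang et al., 2014), coherence (Çivril, 2017) or restricted condition numbers (Lin et al., 2026). These results do not determine the factor for a given column size $k$.

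The closest bounds that we know for fixed $k$ come from set cover, because the support of a feasible point of (2) must cover the rows. They give some constant above 1 for $k=3$ (Petrank, 1994), and $\ln k-O(\ln\ln k)$ for large $k$ (Trevisan, 2001). Covering arguments cannot go much further. Set cover with sets of size $k$ can be approximated within $1+\ln k$, and within $4/3$ when $k=3$ (Duh and Fürer, 1997). We show that the threshold for regression is $k$ itself.

Section 2 states the results and the idea behind them. Proofs are in Appendix A.

## 2 Sparsity Ratio Comparison

A *$(k,d)$-design* is a binary $n\times p$ matrix with exactly $k$ ones in each column and at most $d$ in each row. An *exact cover* is a vector $\beta^*\in\{0,1\}^p$ with $X\beta^*=\mathbf 1$. Throughout,

$$s=n/k,\qquad \kappa=\min(k,d).$$

If $X$ has an exact cover, the optimum of (2) is $s$, and we call $\|\beta\|_0/s$ the *sparsity ratio* of a fit $\beta$. Counting ones gives $kp\le dn$, so

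$$\operatorname{rank}X\le\min(n,p)\le\kappa s. \tag{3}$$

Every exact fit on linearly independent columns therefore has sparsity ratio at most $\kappa$. This includes the fits found by Gaussian elimination and by stepwise regression.

The Lasso has a simple description on these designs. We have $\|\beta\|_1\ge\mathbf 1'X\beta/k$, with equality exactly when $\beta\ge0$. Also, $\|\mathbf 1-m\|^2+\lambda_1\mathbf 1'm/k$ is minimized only at $m=(1-\lambda_1/2k)\mathbf 1$. Hence, if an exact cover exists and $0<\lambda_1<2k$, the Lasso solutions for $y=\mathbf 1$ are

$$\{(1-\lambda_1/2k)\,b:\ b\ge0,\ Xb=\mathbf 1\}. \tag{4}$$

A vertex of this set uses independent columns, so after refitting it too has ratio at most $\kappa$.

### 2.1 The trivial ratio cannot be improved

**Theorem 1.** *Fix $k,d\ge3$ and $\varepsilon\in(0,1)$. There is a $\delta>0$ such that it is NP-hard to distinguish the following two cases for a $(k,d)$-design $X$.*

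- *(Yes) $X$ has an exact cover.*
- *(No) Every $\beta\in\mathbb R^p$ with $\|\beta\|_0\le(1-\varepsilon)\kappa s$ has $\|\mathbf 1-X\beta\|^2\ge\delta n$.*

In other words, unless P = NP, an efficient method must sometimes use nearly as many features as the saturated model. This remains true if the tolerance $1/4$ in (2) is relaxed to $\sqrt{\delta n}$. It also follows that, for $0<\lambda_0\le\delta$, the $l_0$ criterion in (1) is NP-hard to approximate on these designs within any factor below $(1-\varepsilon)\kappa$.

The condition $k,d\ge3$ cannot be dropped. An exact cover can be found in polynomial time by matching when $k\le2$, and by 2-SAT when $d\le2$.

The idea is to place almost all rows in large blocks, which we call amplifiers. Each amplifier can be covered exactly by any one of $\kappa$ classes of columns, and its rows force all columns in a class to share one coefficient. An exact cover pays for one class in each amplifier. We arrange that the $\kappa$ coefficients are the sums of a weight vector over the parts of a random partition. In the No case most weight vectors must have many nonzero entries. Their partial sums then rarely vanish, so the fit pays for almost all classes.

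### 2.2 The gap carries over to predictive risk

Now let $y=X\beta+\xi$ with $\xi\sim N(0,I_n)$, and let $R(\beta,\hat\beta)=\mathbb E\|X\hat\beta-X\beta\|^2$ be the predictive risk.

An *efficient selection rule* is a randomized polynomial-time algorithm that reads $X$ and $y$, the latter rounded to polynomially many bits, and returns a set $\hat S$ of columns. Write $\hat\beta_{\hat S}$ for the least squares estimate on $\hat S$. One example is stepwise regression with any efficient stopping rule. Another is the proposal of Johnson et al. (2015) to refit models along the Lasso path and choose among them by an $l_0$ criterion, provided that polynomially many models are examined.

**Theorem 2.** *Assume NP $\ne$ RP. Fix $k,d\ge3$, $\varepsilon\in(0,1)$ and an efficient selection rule. There are infinitely many $(k,d)$-designs with an exact cover $\beta^*$ such that, for $\beta=n^2\beta^*$ and $\lambda_0=n^3$,*

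$$R(\beta,\hat\beta_{l_0})\le(1+\varepsilon)s\qquad\text{and}\qquad R(\beta,\hat\beta_{\hat S})\ge(1-\varepsilon)\kappa s .$$

By (3), least squares on all features has risk at most $\kappa s$. So the lower bound is sharp, and on these designs efficient selection gains almost nothing over no selection. The theorem places no limit on $|\hat S|$. It does not apply to estimators that shrink the fit.

### 2.3 Stepwise regression can lose to the Lasso by the full factor

Forward stepwise regression repeatedly adds the column that most reduces the residual sum of squares, and stops once the constraint in (2) holds. We break ties in favor of the earliest column.

**Theorem 3.** *For infinitely many $n$ there is a binary design with $n$ rows and three ones per column on which, for $y=\mathbf 1$:*

1. *for every $0<\lambda_1<6$ the Lasso solution is unique, and its support is an exact cover, of size $n/3$;*
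2. *the final fit of forward stepwise regression has at least $n-5n^{2/3}$ nonzero coefficients.*

Some dependence on ties is unavoidable. As long as only columns of a given exact cover have entered, its remaining columns attain the largest possible gain. Some column order therefore always leads stepwise regression to the cover.

Examples that mislead greedy selection are known for other matrices (Chen et al., 1998; Foster et al., 2015). Theorem 3 gives one within the 3-set benchmark, with asymptotically the largest ratio that (3) allows.

## 3 Conclusion

On exact cover designs with $k,d\ge3$, the best sparsity ratio that can be guaranteed in polynomial time is $\min(k,d)$, unless P = NP. Stepwise regression, a refitted vertex solution of the Lasso and Gaussian elimination all attain it. The advantage of stepwise regression observed by Johnson et al. (2015) therefore depends on how their instances were generated. Our bounds concern the worst case, and they leave open the best ratio on random designs.

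## Appendix A: Sparsity Ratio Proofs

We begin with two tools. A *Label Cover* instance consists of a bipartite graph $(U,V,E)$, label sets $\Sigma$ for $V$ and $\Gamma$ for $U$, and a map $\pi_{uv}:\Sigma\to\Gamma$ for each edge. A labeling $(a_v),(b_u)$ satisfies the edge $uv$ if $\pi_{uv}(a_v)=b_u$. The *value* of the instance is the largest fraction of edges that one labeling satisfies.

**Lemma 1** (Arora et al., 1998; Raz, 1998; Feige, 1998; see Çivril, 2017, Theorem 2.1). *For every $\eta>0$ it is NP-hard to distinguish value 1 from value at most $\eta$. This holds for graphs that are regular on each side, where the two degrees and the sizes $|\Sigma|,|\Gamma|\ge2$ depend only on $\eta$.*

**Lemma 2.** *Let $z\in\mathbb R^\Sigma$ have at least $K$ entries that are at least $\tau>0$. For a uniformly random $f:\Sigma\to[\kappa]$ and any $c\in[\kappa]$,*

$$\mathbb P\Big(\Big|\sum_{a:f(a)=c}z_a\Big|<\tau/2\Big)\le\sqrt{\frac{\kappa}{2K}}.$$

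*Proof.* We use the argument of Erdős (1945) for the Littlewood–Offord problem. Fix $K$ such entries and some $c'\ne c$. Let $D$ be the set of those entries with $f(a)\in\{c,c'\}$. Condition on $D$ and on the values of $f$ outside $D$, and put $m=|D|$.

Then $D\cap f^{-1}(c)$ is a uniformly random subset of $D$. The subsets that place the sum in $(-\tau/2,\tau/2)$ form an antichain. By Sperner's theorem, the conditional probability is at most $2^{-m}\binom m{\lfloor m/2\rfloor}\le(m+1)^{-1/2}$.

Since $m$ is Binomial$(K,2/\kappa)$, we have $\mathbb E(m+1)^{-1}\le\kappa/(2(K+1))$. Jensen's inequality finishes the proof. ∎

### A.1 The reduction

**Lemma 3.** *Fix $3\le\kappa\le k$ and $\varepsilon\in(0,1)$. There are $\eta,\delta>0$ and a polynomial-time map from the instances of Lemma 1 to $(k,\kappa)$-designs with the following properties.*

1. *If the value is 1, the design has at least one and at most $2^{\varepsilon s}$ exact covers.*
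2. *If the value is at most $\eta$, then $\|\mathbf 1-X\beta\|^2<\delta n$ implies $\|\beta\|_0>(1-\varepsilon)\kappa s$.*

Several ingredients are standard. Label Cover is encoded by linear equations as in Arora et al. (1997). Indexing by all functions of a label is the long code of Bellare et al. (1998). Step 4 adapts the variable rings used for three-dimensional matching (Garey and Johnson, 1979). Bhattiprolu and Lee (2024) use Littlewood–Offord estimates in a different reduction for sparse real vectors.

*Proof.* Set $K=\lceil8\kappa/\varepsilon^2\rceil$ and $\eta=\varepsilon/(4K)$. This fixes the degrees and label sets. Put $\tau=1/(2|\Sigma||\Gamma|)$. Below, "constant" and "bounded" refer to quantities depending only on $k,\kappa,\varepsilon$.

We describe $X\beta=\mathbf 1$ as a list of equations, each saying that a sum of distinct variables equals 1. Variables are columns and equations are rows.

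*Step 1: the core.* Take variables $z_{v,a}$ for $v\in V$, $a\in\Sigma$, and $z_{u,b}$ for $u\in U$, $b\in\Gamma$. Take also variables $t_{v,f,c}$ for $v\in V$, $f:\Sigma\to[\kappa]$ and $c\in[\kappa]$. Impose

$$\sum_a z_{v,a}=1,\qquad\sum_b z_{u,b}=1\qquad\text{for all }v,u, \tag{5}$$

$$\sum_{a:\pi_{uv}(a)=b}z_{v,a}+\sum_{b'\ne b}z_{u,b'}=1\qquad\text{for all }uv\in E,\ b\in\Gamma, \tag{6}$$

$$t_{v,f,c}+\sum_{a:f(a)\ne c}z_{v,a}=1\qquad\text{for all }v,f,c. \tag{7}$$

*Step 2: short rows.* While some equation $x_1+\dots+x_m=1$ has $m>3$, introduce two new variables $x,x'$ and replace it by

$$x_1+x_2+x'=1,\qquad x'+x=1,\qquad x+x_3+\dots+x_m=1.$$

The old equation is the first minus the second plus the third. Solutions extend uniquely, and binary solutions stay binary. Finally, write every equation $k$ times. We call all variables introduced so far *core variables*.

*Step 3: amplifiers.* Let $M\ge2$ be a constant chosen below. For each of the $N=|V|\kappa^{|\Sigma|}$ pairs $(v,f)$, take variables $w_c(j)$ for $c\in[\kappa]$ and $j\in\mathbb Z_M$. Here $w_c(0)$ is the variable $t_{v,f,c}$, and the others are new. For each $j$ impose

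$$\sum_c w_c(j)=1\qquad\text{(written $k-\kappa+1$ times)}, \tag{8}$$

$$w_c(j+1)+\sum_{c'\ne c}w_{c'}(j)=1\qquad\text{for }c=1,\dots,\kappa-1. \tag{9}$$

An amplifier has $kM$ rows, and each of its variables occurs in exactly $k$ of them. Subtracting (8) from (9) shows that, in an exact solution, $w_c(j)$ does not depend on $j$ for $c<\kappa$. By (8) the same holds for $c=\kappa$.

*Step 4: short columns.* Each core variable $x$ now occurs in $km$ rows, for some bounded $m\ge1$. Replace it by copies $x_i$ for $i\in\mathbb Z_{2m}$, and complements $\bar x_j$ for odd $j\in\mathbb Z_{2m}$. Consider the pairs $(j,h)$ with $j\in\mathbb Z_{2m}$ and $0\le h<k$.

- For each pair with $j$ odd, add the row $\bar x_j+x_{j+h}=1$.
- Match the $km$ pairs with $j$ even to the occurrences of $x$. Replace the occurrence matched to $(j,h)$ by $x_{j+h}$.

Each copy and each complement occurs in exactly $k$ rows. Since $k\ge3$, the added rows link $x_j,x_{j+1},x_{j+2}$ for every odd $j$, and so they force all copies to be equal. Again solutions extend uniquely, and binary solutions stay binary.

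The result is a $(k,\kappa)$-design. It has $n=kMN+n_0$ rows, where $k$ divides $n_0$ and $n_0/|V|$ is bounded independently of $M$. Choose the constant $M$ so large that

$$MN\ge(1-\varepsilon/4)s\qquad\text{and}\qquad|V||\Sigma|+|U||\Gamma|\le\varepsilon s. \tag{10}$$

*Proof of property 1.* Given a labeling that satisfies all edges, let the $z$'s be its indicators. In amplifier $(v,f)$, put $w_c(j)=1$ if $f(a_v)=c$ and $w_c(j)=0$ otherwise. This is a binary solution of (5)–(9), and it extends to an exact cover. Conversely, every exact cover is determined by its $z$ values, so (10) bounds the number of covers.

*Proof of property 2.* Suppose that the value is at most $\eta$ and that $\|\mathbf 1-X\beta\|^2<\delta n$. Give each core variable $x$ the value of its copy $x_0$ in $\beta$. The *error* of an equation is its left side minus 1. For $v\in V$, let $e_v$ be the sum of the absolute errors of the following equations:

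- (5) at $v$ and at its neighbors;
- (6) at the edges of $v$;
- (7)–(9) for all pairs $(v,f)$.

By Steps 2 and 4, the error of each of these equations is a signed sum of boundedly many entries of $X\beta-\mathbf 1$. Degrees and numbers of occurrences are bounded, so each entry is used a bounded number of times over all $v$. Since $n/|V|$ is bounded, there is a constant $C$ with

$$\sum_v e_v^2\le C\delta|V|.$$

Call $v$ *accurate* if $e_v<\tau/(2\kappa)$. Choose the constant $\delta$ so small that at most $\varepsilon|V|/4$ vertices are not accurate. Define the list $\Lambda_v=\{a:z_{v,a}\ge\tau\}$.

First we show that few accurate vertices have short lists. For each $u$, let $b_u$ maximize $z_{u,b}$. Let $v$ be an accurate neighbor of $u$. Write $r_1$ for the error of (5) at $u$, and $r_2$ for the error of (6) at $(uv,b_u)$. Then $z_{u,b_u}\ge(1+r_1)/|\Gamma|$, and

$$\sum_{a:\pi_{uv}(a)=b_u}z_{v,a}=z_{u,b_u}-r_1+r_2\ge\frac1{|\Gamma|}-e_v\ge\frac1{2|\Gamma|}.$$

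So $\Lambda_v$ contains a label that $\pi_{uv}$ maps to $b_u$.

Give each accurate $v$ with $|\Lambda_v|\le K$ a uniformly random label from $\Lambda_v$. Each edge at such a vertex is satisfied with probability at least $1/K$. By regularity, these vertices make up at most a fraction $K\eta=\varepsilon/4$ of $V$. Hence at least $(1-\varepsilon/2)|V|$ vertices are accurate and have $|\Lambda_v|>K$.

Next we count the nonzero coefficients at such a vertex $v$. For a given $f$, put $\sigma_c=\sum_{a:f(a)=c}z_{v,a}$. The difference $w_c(0)-\sigma_c$ is the error of (7) minus that of (5). For $c<\kappa$, the difference $w_c(j+1)-w_c(j)$ is the error of (9) minus that of (8). Summing gives $|w_c(j)-\sigma_c|\le e_v$ for $c<\kappa$. Using (8) and (5) for the last class, we obtain

$$|w_c(j)-\sigma_c|\le\kappa e_v<\tau/2\qquad\text{for all }c,j.$$

Thus all $M$ coefficients $w_c(j)$ are nonzero whenever $|\sigma_c|\ge\tau/2$. By Lemma 2 and the choice of $K$, this holds for at least a fraction $1-\varepsilon/4$ of the pairs $(f,c)$.

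Different indices $(v,f,c,j)$ refer to different columns. Therefore, by (10),

$$\|\beta\|_0\ge(1-\varepsilon/2)(1-\varepsilon/4)\kappa MN>(1-\varepsilon)\kappa s.\qquad∎$$

*Proof of Theorem 1.* A $(k,\kappa)$-design is a $(k,d)$-design. Combine Lemmas 1 and 3. ∎

### A.2 Predictive risk

*Proof of Theorem 2.* Apply Lemma 3 with a small constant $\zeta\le\varepsilon/4$ in place of $\varepsilon$, and consider the designs that it produces from instances of value 1. The mean of $y$ is $n^2\mathbf 1$. Let $H_S$ be the projection onto the span of the columns in $S$. The loss of least squares on $S$ is

$$n^4\|(I-H_S)\mathbf 1\|^2+\|H_S\xi\|^2. \tag{11}$$

*The $l_0$ estimator.* Suppose that $\|\xi\|^2<n^3$. The true $\beta$ then has criterion value below $n^3(s+1)$, so a minimizer uses at most $s$ columns. If these do not form an exact cover, they miss a row. That costs at least $(n^2-n^{3/2})^2$, which exceeds $n^3(s+1)$ for large $n$. So the selected columns form an exact cover.

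The loss (11) never exceeds $n^5+\|\xi\|^2$, so the event $\|\xi\|^2\ge n^3$ contributes $o(1)$ to the risk. The rest is at most the expected maximum of at most $2^{\zeta s}$ variables with law $\chi^2_s$. Their moment generating function gives, for $0<\theta<1/2$,

$$R(\beta,\hat\beta_{l_0})\le\frac{\zeta s\log2-(s/2)\log(1-2\theta)}{\theta}+o(1).$$

With $\theta=\sqrt\zeta$ and $\zeta$ small enough, this is at most $(1+\varepsilon)s$ for large $n$.

*The efficient rule.* We may assume that the columns in $\hat S$ are independent, since discarding dependent ones does not change the fit. Call $S$ a *certificate* if

$$|S|\le(1-\zeta)\kappa s\qquad\text{and}\qquad\|(I-H_S)\mathbf 1\|^2<\delta n.$$

This can be checked in polynomial time. Designs produced from instances of value at most $\eta$ have no certificate.

Since $p\le\kappa s$, at most $(e/\zeta)^{\zeta\kappa s}$ sets of columns have size above $(1-\zeta)\kappa s$. We use the bound $\mathbb P(\chi_m^2\le(1-x)m)\le e^{-mx^2/4}$ (Laurent and Massart, 2000) with $x=\varepsilon/4$. It shows that all independent sets of such a size satisfy $\|H_S\xi\|^2\ge(1-\varepsilon/2)\kappa s$, except with probability at most

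$$\exp\{\kappa s\,[\zeta\log(e/\zeta)-(1-\zeta)\varepsilon^2/64]\}.$$

This is $o(1)$ for small $\zeta$. Any smaller set that is not a certificate has loss at least $\delta n^5$, which exceeds $\kappa s$ for large $n$. If $q$ is the probability that $\hat S$ is a certificate, it follows that

$$R(\beta,\hat\beta_{\hat S})\ge(1-q-o(1))(1-\varepsilon/2)\kappa s.$$

Suppose that this risk were below $(1-\varepsilon)\kappa s$ on all but finitely many of the designs. Then $q\ge\varepsilon/3$ for large $n$. The law $N(n^2\mathbf 1,I_n)$ does not depend on the unknown cover, and its rounding can be sampled in polynomial time to within total variation $o(1)$.

We could therefore run the rule on $O(1/\varepsilon)$ simulated responses and accept when it returns a certificate, treating bounded $n$ by exhaustive search. This solves the problem of Lemma 1 with one-sided error, contradicting NP $\ne$ RP. ∎

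### A.3 The stepwise example

**Lemma 4.** *For each integer $B\ge1$ there is a binary design with $12B+9$ rows and three ones per column such that:*

1. *the only nonnegative solution of $X\beta=\mathbf 1$ is an exact cover;*
2. *stepwise regression, run until the fit is exact, ends with at least $12B$ nonzero coefficients, and before its last step the residual sum of squares is at least $1/(12B+1)$.*

*Proof.* Partition the rows into $4B+3$ triples. Let $L=8B+1$. To each position $i\in\{0,1,\dots,L\}\cup\{*\}$ we assign a triple $T_i$ and a row $\rho_i\in T_i$, as follows.

The positions $0$, $*$ and the middle position $4B+1$ each receive a triple of their own. Cut the positions $1,\dots,4B$ and $4B+2,\dots,L$ into consecutive blocks of four. In each block, the first and third positions receive different rows of one new triple, and the second and fourth receive different rows of another. Positions that share a triple are called *partners*. Finally, put $\rho_{L+1}=\rho_0$.

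The columns, in order, are:

- the *base columns*, which are all the triples except $T_0$;
- the *path columns* $g_i=(T_i\setminus\{\rho_i\})\cup\{\rho_{i+1}\}$ for $0\le i\le L$, except that $g_1=(T_2\setminus\{\rho_2\})\cup\{\rho_1\}$;
- the *shortcuts* $x_-=(T_0\setminus\{\rho_0\})\cup\{\rho_*\}$ and $x_+=(T_*\setminus\{\rho_*\})\cup\{\rho_0\}$.

The shortcuts and the base columns other than $T_*$ form an exact cover.

Let $\Pi$ project onto the orthogonal complement of the base columns. For $i\in\{1,\dots,L,*\}$, let $a_i$ be the image under $\Pi$ of the indicator of $\rho_i$. Let $a_0$ be minus the indicator of $T_0\setminus\{\rho_0\}$, and let $a_{L+1}$ be the indicator of $\rho_0$.

Then $\|a_0\|^2=2$, $\|a_{L+1}\|^2=1$, and all other squared norms are $2/3$. Partners have inner product $-1/3$, and all other pairs are orthogonal. In particular, the $a_i$ are linearly independent. Moreover,

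$$\Pi\mathbf 1=a_{L+1}-a_0,\qquad \Pi g_i=\pm(a_{i+1}-a_i),\qquad\Pi x_-=a_*-a_0,\qquad\Pi x_+=a_{L+1}-a_*,$$

where the minus sign occurs only for $i=1$.

*Exact fits.* By independence, the solutions of $X\beta=\mathbf 1$ form a line with parameter $t$. The coefficient is $-t$ on $g_1$, $t$ on the other path columns, and $1-t$ on the shortcuts. These determine the base coefficients. Nonnegativity forces $t=0$, which proves part 1.

At $t=1$, consider a shared triple outside the first block. Its unassigned row lies only in its base column and in two path columns of coefficient 1. The base coefficient is therefore $-1$. So this solution has at least $(8B+2)+(4B-2)=12B$ nonzero coefficients. It remains to show that stepwise regression reaches it.

*The first phase.* With residual $r$ and current model $S$, the gain from adding a column $x$ is $\langle r,x\rangle^2/\|(I-H_S)x\|^2$. While only base columns have entered, $r$ is the indicator of the uncovered rows. A column with $m$ uncovered rows then gains at most $m$, and an unused base column gains 3. So all base columns enter first.

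*The second phase.* Suppose that the other selected columns are $g_0,\dots,g_{i-1}$ and $g_j,\dots,g_L$, where $i\le4B$ and $j\ge4B+2$. This holds initially, with $i=0$ and $j=L+1$. Call the positions $0,\dots,i$ the left run and $j,\dots,L+1$ the right run. The vectors of the two runs span orthogonal spaces.

Let $h_-$ and $h_+$ be the points of least norm in the affine hulls of the vectors of the left and right runs. Write $\alpha=\|h_-\|^2$ and $\omega=\|h_+\|^2$. The residual is $h_+-h_-$, and its sum of squares is $\alpha+\omega$. Also $\langle h_-,a_m\rangle=\alpha$ for $m\le i$.

If $G$ is the Gram matrix of the left run, then $1/\alpha=\mathbf 1'G^{-1}\mathbf 1$. Counting the triples other than $T_0$ that this run meets, we get

$$1/\alpha=\tfrac12+\tfrac32\,\#\{\text{triples met once}\}+6\,\#\{\text{triples met twice}\}. \tag{12}$$

The same formula holds for $1/\omega$ and the right run, with $1$ in place of $\frac12$.

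Extending the left run by $g_i$ raises $1/\alpha$ by $3/2$ or $9/2$. Since $\alpha\le2$, its gain is at least

$$\psi(\alpha):=\frac{\alpha^2}{\alpha+2/3}\ge\frac38\alpha^2.$$

Adding $x_-$ appends $a_*$ to the left run and gains exactly $\psi(\alpha)$. Path columns win ties against shortcuts, so $x_-$ is not chosen. The same argument on the right excludes $x_+$.

Now take a path column $g_m$ with $i<m$ and $m+1<j$. Suppose that $m\le4B$; the other case is symmetric. Project $a_m$ onto the span of the two runs. The result is $-\frac12a_{m'}$ if $m$ has a partner $m'$ in the left run, and zero otherwise. The corresponding statement holds for $a_{m+1}$.

Each of these two vectors therefore has inner product $0$ or $\alpha/2$ with the residual. Their components orthogonal to the runs lie in different triples, and each has squared norm at least $1/2$. So $g_m$ gains at most $\alpha^2/4<\psi(\alpha)$. We conclude that the next step extends one of the two runs.

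*The last steps.* Neither run takes the middle position before both have reached its neighbors. Indeed, suppose that $i=4B$ and $j>4B+2$. Then (12) gives $1/\alpha=12B+\frac12$ and $1/\omega\le12B-\frac72$. As $\psi$ is increasing, extending the right run gains more than $\psi(\alpha)$, which is the exact gain of extending the left run. If instead $j=4B+2$ and $i<4B$, then $\alpha>\omega$ and the left run is extended.

The process thus reaches $i=4B$ and $j=4B+2$. There $\alpha>\omega=1/(12B+1)$, so $g_{4B}$ enters and leaves a residual sum of squares above $\omega$. Then $g_{4B+1}$ enters and makes the fit exact. No shortcut has entered, so the final fit has $t=1$. ∎

*Proof of Theorem 3.* Take the block diagonal design made of $B^2$ copies of the design in Lemma 4, so that $n=B^2(12B+9)$. Part 1 follows from (4) and part 1 of the lemma.

The gain of a column depends only on the columns selected in its own copy. Within each copy, stepwise regression therefore follows the run described in Lemma 4. It stops with residual sum of squares below $1/16$, so fewer than $(12B+1)/16\le B$ copies are unfinished. The number of nonzero coefficients is at least

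$$12B(B^2-B)=n-21B^2\ge n-5n^{2/3}.\qquad∎$$
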